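# When One Run of Value Iteration Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration approaches reachability probabilities from below, and its usual stopping test is unsound. The sound variants therefore iterate on a second vector. We show that for Markov chains and minimizing MDPs, with reachability objectives or nonnegative rewards, the first run already bounds its own error. If the $k$-th iteration from zero changes no entry by more than a fraction $\delta$, then every entry has relative error at most $k\delta$. A slight refinement of this bound is attained. For $\varepsilon\le 1/3$, comparing iterates $k$ and $2k$ certifies relative error $\varepsilon$ within twice the number of iterations needed to reach that error at all states. No rule that sees only the iterates achieves a smaller factor on minimizing MDPs. Maximal probabilities cannot be certified from the run from below, but in contracting MDPs the run from above bounds its absolute error. For the polynomial equations of recursive models we give a test that depends only on the degree. When the compared iterates may be far apart, its exact threshold is the survival probability of a critical branching process.

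## 1 Introduction

Markov chains (MCs) and Markov decision processes (MDPs) are the basic models of probabilistic verification [3,17]. Most questions about them reduce to reachability probabilities or expected rewards, which are least fixed points of a Bellman operator $f$. Value iteration computes $x_k=f^k(0)$ for growing $k$. It is commonly stopped when the largest relative difference $\delta_k$ between $x_{k-1}$ and $x_k$ falls below a threshold.

The error at that point can be far larger than the threshold [13,4]. Interval iteration [13,5] repairs this with a second run from above. Sound value iteration, due to Quatmann and Katoen [18], uses its second run for the probability of still being undecided after $k$ steps. Optimistic value iteration [16] guesses an upper bound and iterates on it until it is verified. Recent refinements [2,6] also maintain further vectors. The shared premise is that the lower iterates do not reveal how far away the fixed point is [18, Sect. 2.2]. Hartmanns and Kaminski note that no convergence criterion with a guaranteed error is known [16, Sect. 1].

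Bounds from a single run do exist under additional assumptions. They use a discount factor [17], positive action costs [14], or a priori comparisons between value and stage cost [12]. These assumptions fail for reachability, where most steps earn nothing. One can also sum a geometric series once all increments shrink by a common factor from one step to the next, but on periodic chains this may never happen.

This paper asks when the second run is needed. *For MCs and minimizing MDPs with nonnegative rewards it is not: the relative error of $x_k$ is at most $k\delta_k$.* The bound involves neither the number of states nor the probabilities. The idea is to write $x_{k-1}$ as a convex combination of

1. the iterates $x_0,\dots,x_{k-1}$, each with weight $\delta_k$, and
2. one further vector $u$, which takes the remaining weight.

Applying $f$ shifts the iterates by one position, and concavity then forces $f(u)\le u$.

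Section 3 derives the exact worst-case form of this bound. It also shows that, on minimizing MDPs, soundness from a single run costs exactly a factor of two in iterations in the worst case. Section 4 shows that maximal probabilities must be approached from above. Section 5 treats recursive models, whose operators are not concave. Earlier upper bounds for these rely on Newton's method [9], on a separate upper iteration [8], or on guesses along an approximate eigenvector [19]. Our test compares two iterates from below.

## 2 Preliminaries

Let $S$ be a finite set. We write $x[s]$ for the entries of $x\in\mathbb R^S$ and compare vectors entrywise. A map is *concave* if each of its components is.

### 2.1 Models and Equation Systems

**Definition 1 (Positive System).** A *positive system of degree $d$* is a map $f\colon\mathbb R_{\ge0}^S\to\mathbb R_{\ge0}^S$ with
$$f(x)[s]=\min_{\alpha\in \mathit{Act}(s)}p_{s,\alpha}(x).$$
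Here $\mathit{Act}(s)$ is finite and nonempty, and each $p_{s,\alpha}$ is a polynomial of degree at most $d$ with nonnegative coefficients. For $d=1$ we speak of a *linear system*.

Positive systems are monotone and continuous. Linear systems are also concave. Compositions of monotone concave maps are monotone and concave.

For any monotone $f\colon\mathbb R_{\ge0}^S\to\mathbb R_{\ge0}^S$, the *iterates* $x_k=f^k(0)$ increase to a limit $x^*\in[0,\infty]^S$. Induction on $k$ gives Park's principle:
$$u\ge0\ \text{ and }\ f(u)\le u\quad\text{imply}\quad x^*\le f(u)\le u.\tag{1}$$
If $f$ is a positive system and $x^*$ is finite, then $x^*$ is its least fixed point.

Consider an MDP with transition probabilities $\mathbf P$ and goal states $G$. Let $S$ consist of the other states. States known to have value zero, such as an absorbing sink, may be left out. The MDP is *contracting* if every scheduler leaves $S$ almost surely. For $\rho\ge0$ we obtain the linear system
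$$f(x)[s]=\min_{\alpha\in \mathit{Act}(s)}\Big(\rho(s,\alpha)+\sum_{s'\in S}\mathbf P(s,\alpha,s')\,x[s']\Big).\tag{2}$$
If $\rho(s,\alpha)$ is the probability of entering $G$ in one step, then $x^*$ holds the minimal reachability probabilities. If $\rho$ is a reward function and the MDP is contracting, then $x^*$ holds the minimal expected rewards [3,17]. MCs are the case of a single action.

### 2.2 Stopping Value Iteration

For $0\le x\le y$ let
$$\Delta(x,y)=\max_{s\in S}\Big(1-\frac{x[s]}{y[s]}\Big),$$
where $0/0=1$ and $a/\infty=0$. For finite $y$ and $\delta\ge0$, the condition $\Delta(x,y)\le\delta$ means $x\ge(1-\delta)y$. We put
$$e_k=\Delta(x_k,x^*),\qquad \delta_{m,k}=\Delta(x_m,x_k),\qquad \delta_k=\delta_{k-1,k}.$$
Thus $e_k$ is the unknown relative error, and $\delta_k$ is the quantity that the standard relative test inspects [16, Alg. 1]. Note that $\delta_{m,k}\le e_m$.

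**Problem 1.** Given $\varepsilon\in(0,1)$, find a vector $r$ with $(1-\varepsilon)x^*\le r\le x^*$ by looking only at the iterates.

A *stopping rule* receives $\varepsilon$ and $x_0,\dots,x_N$. It either asks for the next iterate or returns a vector $r$. It is *sound* for a class of systems if, on every member, any vector it returns solves Problem 1. We measure rules against
$$K(\varepsilon)=\min\{k\ge1\mid e_k\le\varepsilon\},$$
the iteration at which one would stop if one knew $x^*$. This number is finite exactly if $x^*$ is finite.

## 3 Single-Run Bounds for MCs and Minimizing MDPs

Our main result turns the standard test into an error bound.

**Theorem 1.** *Let $f\colon\mathbb R_{\ge0}^S\to\mathbb R_{\ge0}^S$ be monotone and concave, for instance a linear system. If $k\ge1$ and $\delta_k\le\delta<1/k$, then*
$$x_k\;\le\;x^*\;\le\;\frac{(1-\delta)^2}{1-k\delta}\,x_k .$$
*In particular, $e_k\le k\delta_k$ for all $k\ge1$. For every $k\ge2$ and $\delta\in(0,1/k)$, there is an MC with $\delta_k=\delta$ that attains the upper bound at some state.*

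Finiteness of $x^*$ is part of the conclusion, and the fixed point need not be unique. We first prove the theorem and then derive stopping rules from it.

### 3.1 Bounding the Missing Probability

We allow the iterates to be computed too small, which will be useful in Section 3.4.

**Lemma 1.** *Let $f$ be as in Theorem 1, $k\ge1$, and $0\le\delta<1/k$. Let $0=v_0\le v_1\le\dots\le v_{k-1}$ satisfy*
$$v_{j+1}\le f(v_j)\ \text{ for } j<k-1,\qquad (1-\delta)f(v_{k-1})\le v_{k-1}.$$
*Then the vector*
$$u=\frac{1}{1-k\delta}\Big(v_{k-1}-\delta\sum_{j=0}^{k-1}v_j\Big)$$
*satisfies $f(u)\le u$, and $v_{k-1}\le x^*\le u\le v_{k-1}/(1-k\delta)$.*

*Proof.* Since $v_j\le v_{k-1}$, we have $u\ge v_{k-1}\ge0$. By definition of $u$,
$$v_{k-1}=(1-k\delta)\,u+\delta\sum_{j=0}^{k-1}v_j,$$
which is a convex combination. Concavity and $f(v_j)\ge v_{j+1}$ give
$$f(v_{k-1})\ \ge\ (1-k\delta)f(u)+\delta\sum_{j=1}^{k-1}v_j+\delta f(v_{k-1}).$$
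As $v_0=0$, the sum may start at $j=0$. Hence
$$(1-k\delta)f(u)\ \le\ (1-\delta)f(v_{k-1})-\delta\sum_{j=0}^{k-1}v_j\ \le\ (1-k\delta)\,u.\tag{3}$$
So $f(u)\le u$, and (1) yields $x^*\le u$. Dropping the sum from the definition of $u$ gives the last bound. Finally, $v_j\le x_j\le x^*$ by induction on $j$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $v_j=x_j$. By (1), the first inequality in (3), and $x_{k-1}\ge(1-\delta)x_k$,
$$(1-k\delta)\,x^*\le(1-\delta)x_k-\delta x_{k-1}\le(1-\delta)^2x_k .$$
Taking $\delta=\delta_k$ gives $e_k\le k\delta_k$ when $k\delta_k<1$. Otherwise that inequality is trivial.

For tightness let $m=k-1$, $q=\delta/(1-\delta)$, and $c=1-mq=(1-k\delta)/(1-\delta)$. Take states $s_1,\dots,s_m$. For $i>1$, state $s_i$ moves to $s_{i-1}$. State $s_1$ moves to the goal with probability $c$ and to each of $s_1,\dots,s_m$ with probability $q$. Then $x^*=1$ everywhere.

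Let $a_j$ be the probability of first reaching the goal from $s_1$ at step $j$, with $a_j=0$ for $j\le0$. We have $a_1=c$ and
$$a_j=q\,(a_{j-1}+\dots+a_{j-m})\quad\text{for } j\ge2.$$
Moreover, $x_j[s_i]=\sum_{l\le j+1-i}a_l$. For $1\le i\le m$ it follows that
$$x_k[s_i]-x_{k-1}[s_i]=a_{m+2-i}=q\sum_{l=2-i}^{m+1-i}a_l=q\,x_{k-1}[s_i].$$
Thus $\delta_k=q/(1+q)=\delta$, and $x_k[s_m]=(1+q)c=(1-k\delta)/(1-\delta)^2$. ∎

**Example 1.** Let a single state reach the goal with probability $\lambda$ and loop otherwise. Then $e_k=(1-\lambda)^k$ and $\delta_k=\lambda e_{k-1}/(1-e_k)$. For $\lambda=10^{-4}$, the standard test $\delta_k\le10^{-6}$ succeeds after about 46,000 iterations, when the error is still about 1%. Theorem 1 guarantees about 4.6%.

It matters that differences are relative. The absolute differences are at most $\lambda$, while for fixed $k$ the error tends to 1 as $\lambda\to0$.

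### 3.2 Comparing Distant Iterates

The factor $k$ shrinks if the compared iterates lie further apart.

**Proposition 1.** *Let $f$ be as in Theorem 1.*

*(a) For $0\le m<k$ we have $e_k\le\lceil k/(k-m)\rceil\cdot\delta_{m,k}$.*

*(b) If $k\ge1$ and $\delta=\delta_{k,2k}<1/2$, then $e_{2k}\le\big(\delta/(1-\delta)\big)^2$.*

*Proof.* (a) Let $w=k-m$, $n=\lceil k/w\rceil$, and $\delta=\delta_{m,k}$. We may assume $n\delta<1$. Concavity and $f(0)\ge0$ give $f((1-\delta)x)\ge(1-\delta)f(x)$. Hence the inequality $x_i\ge(1-\delta)x_{i+w}$, which holds for $i=m$, holds for all $i\ge m$. Take $i=(n-1)w$, so that $m\le i<k$. Lemma 1 for the map $f^w$, with $n$ in place of $k$ and $v_j=x_{jw}$, gives $(1-n\delta)x^*\le x_i\le x_k$.

(b) Theorem 1 for the second iterate of the map $f^k$ gives $e_{2k}\le1-(1-2\delta)/(1-\delta)^2=\delta^2/(1-\delta)^2$. ∎

We also need a standard consequence of concavity, familiar from the theory of concave operators [7].

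**Lemma 2.** *Every linear system satisfies $e_{m+k}\le e_me_k$.*

*Proof.* If $x^*$ is not finite, all errors equal 1. Otherwise apply $f^k$ to $x_m\ge(1-e_m)x^*+e_m\cdot0$. This gives $x_{m+k}\ge(1-e_m)x^*+e_mx_k\ge(1-e_me_k)x^*$. ∎

### 3.3 The Price of Soundness

The *doubling rule* returns $x_{2k}$ for the first $k\ge1$ with
$$\delta_{k,2k}\le\frac{\sqrt\varepsilon}{1+\sqrt\varepsilon}.\tag{4}$$

**Theorem 2.** *Let $0<\varepsilon\le1/3$. Let $\mathcal C$ be the class of all linear systems, or the subclass that describes minimal reachability probabilities in MDPs.*

*(a) The doubling rule is sound for $\mathcal C$ and stops after at most $2K(\varepsilon)$ iterations.*

*(b) A rule that is sound for $\mathcal C$ never stops before iteration $K(\varepsilon)$ on a member of $\mathcal C$.*

*(c) For every $K\ge1$ there is a member of $\mathcal C$ with $K(\varepsilon)=K$ on which no such rule stops before iteration $2K$.*

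*Proof.* (a) Soundness is Proposition 1(b). For $k\ge K(\varepsilon)$ we have $\delta_{k,2k}\le e_k\le\varepsilon$. This implies (4), because $\varepsilon+\sqrt\varepsilon\le1$.

(b) Suppose the rule returns $r$ at iteration $N$. The system $x\mapsto\min(f(x),x_N)$ belongs to $\mathcal C$. In MDP terms, each state $s$ gets an extra action that leads to the goal with probability $x_N[s]$ and to a sink otherwise. This system has the same iterates $x_0,\dots,x_N$, and its least fixed point is $x_N$. Soundness on both systems gives $(1-\varepsilon)x^*\le r\le x_N$, so $e_N\le\varepsilon$. Also $N\ge1$, since $x_0=0$ is shared by systems with zero and with nonzero values.

(c) Let $\gamma=\varepsilon/(1-\varepsilon)$ and $a=(1-\gamma)/2$. The MDP $\mathcal M_b$ has states $s_1,\dots,s_K$, a goal, and a sink.

- For $i>1$, state $s_i$ moves to $s_{i-1}$.
- State $s_1$ moves to $s_K$ with probability $\gamma$, and to the goal and the sink with probability $a$ each.
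- State $s_K$ has a second action, which leads to the goal with probability $b$ and to the sink otherwise.

Without the second action, all values are $1/2$ and $x_j[s_K]\le a$ for $j<2K$. Hence $\mathcal M_a$ and $\mathcal M_{1/2}$ share the iterates $x_0,\dots,x_{2K-1}$, and $s_K$ has value $1/2$ in $\mathcal M_{1/2}$.

In $\mathcal M_a$, the value is $a$ at $s_K$ and $(1+\gamma)a$ at the other $s_i$. We have $x_K[s_i]=a$ for all $i$, and $x_{K-1}[s_K]=0$. Since $\gamma/(1+\gamma)=\varepsilon$, it follows that $K(\varepsilon)=K$.

A sound rule that stops on $\mathcal M_a$ before iteration $2K$ returns $r[s_K]\le a$. It returns the same vector on $\mathcal M_{1/2}$. There the answer is wrong, because $\gamma>\varepsilon$ gives $a<(1-\varepsilon)/2$. ∎

The doubling rule looks back to a different iterate each time. Algorithm 1 keeps only one checkpoint and adds the test of Theorem 1.

> **Algorithm 1.** Value iteration with a sound single-run test.
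>
> **Input:** linear system $f$, precision $0<\varepsilon\le1/3$
> **Output:** $r$ with $(1-\varepsilon)x^*\le r\le x^*$
>
> 1. $x\gets0$
> 2. **for** $k=1,2,3,\dots$ **do**
> 3. &emsp; $x'\gets f(x)$
> 4. &emsp; **if** $k\cdot\Delta(x,x')\le\varepsilon$ **then return** $x'$
> 5. &emsp; **if** $k\in\{2,4,8,\dots\}$ and $\Delta(c,x')\le\sqrt\varepsilon/(1+\sqrt\varepsilon)$ **then return** $x'$
> 6. &emsp; **if** $k\in\{1,2,4,\dots\}$ **then** $c\gets x'$
> 7. &emsp; $x\gets x'$

**Proposition 2.** *Algorithm 1 is sound. If $K=K(\varepsilon)$ is finite, it stops after fewer than $4K$ iterations. If moreover $2K+1\le1/\varepsilon$, it stops after at most $2K+1$.*

*Proof.* Soundness follows from Theorem 1 and Proposition 1(b). Let $m<2K$ be the least power of two with $m\ge K$. As in Theorem 2(a), the test in line 5 holds at $k=2m$. By Lemma 2, $\delta_{2K+1}\le e_{2K}\le\varepsilon^2$. So the test in line 4 holds at $k=2K+1$ whenever $(2K+1)\varepsilon\le1$. ∎

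**Example 2.** With a relative stopping criterion, interval iteration and sound value iteration obey no bound in terms of $K(\varepsilon)$. Let $0<\eta\le1/2$. State $s_0$ loops with probability $1/2$, moves to $s_1$ with probability $\eta/2$, and moves to a sink otherwise. State $s_1$ moves to the goal and to $s_0$ with probability $1/2$ each.

Then $x^*=(\eta,1)/(2-\eta)$ and $x_2=(\eta/4,1/2)$, so $e_2\le5/8$. By Lemma 2, $K(\varepsilon)=O(\log(1/\varepsilon))$ uniformly in $\eta$.

Both methods bound the value of $s_0$ from above by $x_k[s_0]+y_ku_k$. Here $y_k\ge2^{-k}$ is the probability of staying in $\{s_0,s_1\}$ for $k$ steps, and $u_k\ge1/2$ is a common upper bound for both states [18, Sect. 3]. For interval iteration, $u_k=1$. Their lower bounds at $s_0$ are at most $\eta$. To certify relative error $\varepsilon$ they therefore need $(1-\varepsilon)2^{-k-1}\le\eta$, which forces $k\to\infty$ as $\eta\to0$.

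The comparison can also go the other way. Sound value iteration extrapolates and may stop long before $K(\varepsilon)$, as on the introductory MC of [18]. By Theorem 2(b), a rule for minimizing MDPs needs information beyond the iterates to do this.

### 3.4 Optimizations

*Gauss–Seidel iteration.* A sweep in a fixed order is a composition of single-state updates, so it is monotone and concave. Its iterates lie between $x_k$ and $x^*$ and thus have the same limit. Theorem 1 and Proposition 1 apply with $k$ counting sweeps.

*Rounding.* Directed rounding is used in [15] to keep interval iteration sound. By Lemma 1, our iterates may be rounded down, as long as they remain nondecreasing. Only the final test $(1-\delta)f(v_{k-1})\le v_{k-1}$ needs an upper estimate of its left side.

*Certificates.* The vector $u$ of Lemma 1 is obtained from a running sum of the iterates. A separate checker can confirm $f(u)\le u$ with one application of $f$.

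*Schedulers.* Suppose $k\delta_k<1$. Let the positional scheduler $\sigma$ choose the minimizing actions in $x_k=f(x_{k-1})$, and let $f_\sigma$ be the system of the induced MC. Then $f_\sigma(x_j)\ge x_{j+1}$ for all $j$, with equality for $j=k-1$. Lemma 1 applies to $f_\sigma$ with $v_j=x_j$. So the value of $\sigma$ is at most $x^*/(1-k\delta_k)$.

## 4 Single-Run Bounds for Maximizing MDPs

Let $g$ be the operator (2) with $\max$ in place of $\min$. In a contracting MDP it has a unique fixed point $x^*$, the vector of maximal values. For reachability, contraction can be ensured by removing the states of value zero and collapsing end components [13,5]. Since $g$ is convex, the two directions of approach exchange their roles.

**Theorem 3.**

*(a) Let the MDP be contracting, and let $w\ge0$ satisfy $g(w)\le w$. Then the vectors $z_k=w-g^k(w)$ are the iterates of a linear system, and for $k\ge1$,*
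$$0\ \le\ g^k(w)-x^*\ \le\ k\,\Delta(z_{k-1},z_k)\cdot(w-x^*).$$
*For reachability one can take $w=1$. The absolute error is then at most $k\,\Delta(z_{k-1},z_k)$.*

*(b) Let $0<\varepsilon<1$. No stopping rule for the iterates $g^k(0)$ is both sound and terminating for maximal reachability probabilities. This holds even for contracting MDPs with a fixed graph and one non-absorbing state.*

*Proof.* (a) The map $F(z)=w-g(w-z)$ has the form (2), with rewards
$$w[s]-\rho(s,\alpha)-\sum_{s'\in S}\mathbf P(s,\alpha,s')\,w[s'].$$
These are nonnegative because $g(w)\le w$, and $F^k(0)=z_k$. The vectors $g^k(w)\ge0$ decrease to a fixed point of $g$, which is $x^*$. So $z_k\to w-x^*$, and Theorem 1 gives the claim.

(b) Fix $0<a<(1-\varepsilon)/2$. The only non-absorbing state has two actions.

- The first loops with probability $1/2$ and reaches the goal with probability $a/2$.
- The second loops with probability $1-\gamma$ and reaches the goal with probability $\gamma b$.

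The remaining probability goes to a sink. Thus
$$g(x)=\max\big(x+\tfrac12(a-x),\ x+\gamma(b-x)\big),\qquad x^*=\max(a,b).$$
For $\gamma=1/2$ and $b=a$, the iterates are $x_j=a(1-2^{-j})$. Suppose a sound rule stops at iteration $N$. It returns some $r\le a$.

Now take $b=1/2$ and $\gamma=a2^{-N}$. For $j<N$, the first action increases $x_j$ by $a2^{-j-1}\ge\gamma$, and the second increases it by less than $\gamma$. So the first $N$ iterations are unchanged. The rule again returns $r\le a<(1-\varepsilon)x^*$, a contradiction. ∎

For maximal expected rewards, part (a) needs a starting vector $w$. Sound value iteration does without one, so it keeps its advantage in this case.

## 5 Single-Run Bounds for Recursive Models

Termination probabilities of recursive MCs and probabilistic pushdown automata are least fixed points of positive systems of degree two [11,19]. Systems with minima describe minimal extinction probabilities in branching MDPs [10]. For these systems, consecutive iterates can be very misleading.

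**Example 3.** For $k\ge3$ and $\eta>0$ consider
$$D_1=1,\quad D_i=D_{i-1}\ \ (2\le i\le k-1),\qquad W_0=1+\eta D_{k-1},\quad W_i=W_{i-1}^2\ \ (1\le i\le k-2).$$
All entries of $x_{k-1}$ equal 1, and iteration $k$ only raises $W_0$ to $1+\eta$. So $\delta_k<\eta$, whereas $e_k=1-(1+\eta)^{-2^{k-2}}$. For $\eta=2^{-k/2}$, the error tends to 1 although $\delta_k$ is exponentially small.

Distant iterates still work. For a fixed degree $d$ define
$$\kappa_0=1,\qquad\kappa_{j+1}=\frac{1-(1-\kappa_j)^d}{d}.$$
Consider the critical branching process in which each individual has $d$ children with probability $1/d$ and none otherwise. Then $\kappa_k$ is the probability that it survives for $k$ generations. For $d\ge2$, Kolmogorov's estimate gives $\kappa_k\sim2/((d-1)k)$ [1]. We only need that $\kappa_k\in(0,1]$ and
$$\kappa_k\ge\frac1{1+(d-1)k}.\tag{5}$$
Indeed, for $\kappa\in[0,1]$ we have $(1-\kappa)^{d-1}(1+(d-1)\kappa)\le(1-\kappa^2)^{d-1}\le1$. This yields $\kappa_{j+1}\ge\kappa_j/(1+(d-1)\kappa_j)$, that is, $1/\kappa_{j+1}\le1/\kappa_j+d-1$.

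**Theorem 4.** *Let $d\ge2$, $k\ge1$, and $L\ge2$ be integers.*

*(a) If a positive system of degree $d$ satisfies $\delta_{k,Lk}<(t-t^L)\,\kappa_k$ for some $t\in(0,1)$, then $x^*$ is finite, $e_k\le t\kappa_k$, and $e_{Lk}\le t^L\kappa_k$.*

*(b) There are positive systems of degree $d$ with $\delta_{k,Lk}<\kappa_k$ and with $e_{Lk}$ arbitrarily close to 1. They can be chosen without minima and with coefficients that sum to one in each equation.*

The supremum of $t-t^L$ over $t\in(0,1)$ tends to 1 as $L$ grows. Hence $\kappa_k$ is the exact threshold: the test $\delta_{k,Lk}\le c$ bounds the error away from 1 for some $L$ if and only if $c<\kappa_k$.

### 5.1 Propagating Errors

The following inequality replaces Lemma 2, to which it reduces for $d=1$.

**Lemma 3.** *For a positive system of degree $d$ with finite $x^*$, and all $m,k\ge0$,*
$$x^*-x_{m+k}\le\frac{e_m}{\kappa_k}\,(x^*-x_k).$$
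*In particular, $e_{m+k}\le e_me_k/\kappa_k$.*

*Proof.* Substitute zero for the variables with $x^*[s]=0$, and rescale the others so that $x^*=1$. Then $f(1)=1$, so $p_{s,\alpha}(1)\ge1$ for all $s$ and $\alpha$. We may assume $e_m>0$. Put $q_j=1-x_j$ and $\theta_j=e_m/\kappa_j$. We prove
$$q_{m+j}\le\theta_j\,q_j$$
by induction on $j$. For $j=0$ this is the definition of $e_m$. Assume it holds for $j$. If $\theta_{j+1}\ge1$, it holds for $j+1$ because the vectors $q_i$ decrease. So let $\theta_{j+1}<1$.

Consider a monomial $M(x)=x[s_1]\cdots x[s_l]$ with $0\le l\le d$, where variables may repeat. Let $v_i=q_{m+j}[s_i]/\theta_j$ for $i\le l$, and $v_i=0$ for $l<i\le d$. Let $\bar v$ be the mean of $v_1,\dots,v_d$. The induction hypothesis gives $v_i\le q_j[s_i]$ for $i\le l$. From $q_{m+j}\le q_m\le e_m$ we get $v_i\le\kappa_j$. On the one hand,
$$1-M(x_{m+j})=1-\prod_{i=1}^d(1-\theta_jv_i)\le d\,\theta_j\bar v .$$
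On the other hand,
$$1-M(x_j)\ge1-\prod_{i=1}^d(1-v_i)\ge1-(1-\bar v)^d\ge\frac{\bar v}{\kappa_j}\big(1-(1-\kappa_j)^d\big)=d\,\bar v\,\frac{\kappa_{j+1}}{\kappa_j}.$$
The second step is the AM–GM inequality. The third uses $\bar v\le\kappa_j$ and the concavity of $v\mapsto1-(1-v)^d$ on $[0,1]$. Since $\theta_j\kappa_j=\theta_{j+1}\kappa_{j+1}$, we obtain
$$1-M(x_{m+j})\le\theta_{j+1}\big(1-M(x_j)\big).$$

Now fix $s$, and let $p=p_{s,\alpha}$ attain the minimum at $x_{m+j}$. Summing the last inequality over the monomials of $p$, weighted by their coefficients, gives
$$x_{m+j+1}[s]=p(x_{m+j})\ge(1-\theta_{j+1})\,p(1)+\theta_{j+1}\,p(x_j)\ge1-\theta_{j+1}+\theta_{j+1}\,x_{j+1}[s].$$
This is the claim for $j+1$. ∎

By induction on $i$, Lemma 3 shows that for $0<t<1$,
$$e_k\le t\kappa_k\quad\text{implies}\quad e_{ik}\le t^i\kappa_k\ \text{ for all } i\ge1.\tag{6}$$
The premise makes $x^*$ finite, since $t\kappa_k<1$. So value iteration either converges geometrically or satisfies $e_k\ge\kappa_k$ for every $k$.

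### 5.2 From Differences to Errors

The premise of (6) cannot be observed. We enforce it by capping the system, and then show that the cap is never reached.

*Proof of Theorem 4.* (a) Let $\delta=\delta_{k,Lk}$, $\mu=t\kappa_k$, and $c=x_k/(1-\mu)$. The map $\tilde f(x)=\min(f(x),c)$ is a positive system of degree $d$ with least fixed point $\tilde x^*\le c$. We mark its errors with a tilde as well.

Since $\delta<\mu$, we have $x_{Lk}\le x_k/(1-\delta)\le c$. So $f$ and $\tilde f$ share the iterates $x_0,\dots,x_{Lk}$. By the choice of $c$ we have $\tilde e_k\le t\kappa_k$, and (6) gives $\tilde e_{Lk}\le t^L\kappa_k$. Therefore
$$\tilde x^*-x_k=(\tilde x^*-x_{Lk})+(x_{Lk}-x_k)\le(t^L\kappa_k+\delta)\,\tilde x^*.$$
By assumption, $t^L\kappa_k+\delta<\mu$. We now check that $\tilde x^*$ is a fixed point of $f$.

- If $x_k[s]>0$, the last inequality gives $\tilde x^*[s]<c[s]$. The cap is inactive, so $f(\tilde x^*)[s]=\tilde x^*[s]$.
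- If $x_k[s]=0$, then $f(x_k)[s]\le x_{Lk}[s]\le c[s]=0$. The vectors $x_k\le\tilde x^*\le c$ all have the same support. Whether a polynomial with nonnegative coefficients vanishes at a nonnegative vector depends only on its support. So $f(\tilde x^*)[s]=0=\tilde x^*[s]$.

Hence $x^*\le\tilde x^*$ by (1), and $\tilde x^*\le x^*$ because $\tilde f\le f$. Thus the bounds on $\tilde e_k$ and $\tilde e_{Lk}$ hold for $e_k$ and $e_{Lk}$.

(b) Let $h(z)=\eta+(d-1+z^d)/d$ and $z_j=h^j(0)$. For $\eta=0$ we have $z_j=1-\kappa_j$, and so
$$1-\frac{z_k}{z_{Lk}}=1-\frac{1-\kappa_k}{1-\kappa_{Lk}}<\kappa_k .$$
By continuity, $1-z_k/z_{Lk}<\kappa_k$ still holds for some $\eta>0$, which we fix. The AM–GM inequality gives $h(z)\ge z+\eta$ for $z\ge0$. Hence $z_j\to\infty$.

For $n\ge Lk$ consider the system $X_1=z_1$ and $X_i=h(X_{i-1})$ for $2\le i\le n$. It has $x_j[X_i]=z_{\min(i,j)}$ and $x^*[X_i]=z_i$. Hence $\delta_{k,Lk}=1-z_k/z_{Lk}<\kappa_k$, whereas $e_{Lk}=1-z_{Lk}/z_n$ tends to 1 as $n\to\infty$. Dividing each variable $X_i$ by $z_i$ leaves these quantities unchanged and makes the coefficients of each equation sum to one. ∎

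### 5.3 Extending the Doubling Rule

Taking $L=2$ gives a stopping rule that needs to know only the degree.

**Theorem 5.** *Let $d\ge2$ and $0<\varepsilon<1$. Consider the rule that returns $x_{2k}$ for the first $k\ge1$ with*
$$\delta_{k,2k}\le\varepsilon\qquad\text{and}\qquad\delta_{k,2k}<\kappa_k/4 .$$
*It is sound for all positive systems of degree $d$. It terminates if and only if $e_j=O(\lambda^j)$ for some $\lambda<1$. If $K=K(\varepsilon)$ is finite and $4\varepsilon\,(1+(d-1)K)<1$, it stops after at most $2K$ iterations.*

*Proof.* Suppose the test holds at $k$. Theorem 4(a) with $L=2$ and $t=1/2$ shows that $x^*$ is finite and $e_k\le\kappa_k/2$. By Lemma 3, $x^*-x_{2k}\le\frac12(x^*-x_k)$. Rearranging gives
$$x^*-x_{2k}\le x_{2k}-x_k\le\varepsilon x^*,$$
which is soundness. Moreover, (6) gives $e_{ik}\le2^{-i}$, so convergence is geometric.

Conversely, $\delta_{k,2k}\le e_k$. The test therefore holds as soon as $e_k\le\varepsilon$ and $e_k<\kappa_k/4$. By (5), this happens eventually if $e_k$ decays geometrically, and it happens at $k=K$ under the stated condition. ∎

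For a system without minima and with finite $x^*$, we have $x^*-x_{j+1}\le f'(x^*)(x^*-x_j)$, where $f'$ is the Jacobian. So the rule terminates whenever $f'(x^*)$ has spectral radius below one. This includes the strongly connected systems on which the algorithm of Winkler and Katoen is guaranteed to terminate [19, Lemma 2 and Theorem 3]. Their algorithm also returns an inductive certificate, which our rule does not. Our rule needs no decomposition into components, no eigenvector, and no guesses.

## 6 Conclusion

For MCs and minimizing MDPs with reachability objectives or nonnegative rewards, standard value iteration becomes sound once its relative threshold is divided by the iteration count. On minimizing MDPs, the doubling rule attains the best possible worst-case factor of two. Maximal probabilities in contracting MDPs can be certified from above, and polynomial systems admit a test whose threshold has order $1/k$.

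These results concern iteration counts, and we have not evaluated them experimentally. They control relative errors at all states, which can take longer than controlling the absolute error at one state. We also leave open the best constant in Theorem 4 for fixed $L$. For $L=2$, its proof places the threshold between $\kappa_k/4$ and $(\kappa_k-\kappa_{2k})/(1-\kappa_{2k})\sim\kappa_k/2$.

## References

1. Athreya, K.B., Ney, P.E.: Branching Processes. Springer (1972)
2. Azeem, M., Křetínský, J., Weininger, M.: Sound value iteration for simple stochastic games. arXiv:2509.14112 (2025)
3. Baier, C., Katoen, J.-P.: Principles of Model Checking. MIT Press (2008)
4. Baier, C., Klein, J., Leuschner, L., Parker, D., Wunderlich, S.: Ensuring the reliability of your model checker: interval iteration for Markov decision processes. In: CAV (2017)
5. Brázdil, T., Chatterjee, K., Chmelík, M., Forejt, V., Křetínský, J., Kwiatkowska, M., Parker, D., Ujma, M.: Verification of Markov decision processes using learning algorithms. In: ATVA (2014)
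6. Chatterjee, K., JafariRaviz, M., Saona, R., Svoboda, J.: Value iteration with guessing for Markov chains and Markov decision processes. In: TACAS (2025). arXiv:2505.06769
7. Du, Y.: Fixed points of increasing operators in ordered Banach spaces and applications. Applicable Analysis 38 (1990)
8. Esparza, J., Gaiser, A., Kiefer, S.: Computing least fixed points of probabilistic systems of polynomials. In: STACS (2010)
9. Esparza, J., Kiefer, S., Luttenberger, M.: Computing the least fixed point of positive polynomial systems. SIAM J. Comput. 39 (2010)
10. Etessami, K., Stewart, A., Yannakakis, M.: Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations. In: ICALP (2012)
11. Etessami, K., Yannakakis, M.: Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. J. ACM 56 (2009)
12. Granzotto, M., Postoyan, R., Nešić, D., Buşoniu, L., Daafouz, J.: Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees. arXiv:2606.23229 (2026)
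13. Haddad, S., Monmege, B.: Interval iteration algorithm for MDPs and IMDPs. Theor. Comput. Sci. 735 (2018)
14. Hansen, E.A., Abdoulahi, I.: Efficient bounds in heuristic search algorithms for stochastic shortest path problems. In: AAAI (2015)
15. Hartmanns, A.: Correct probabilistic model checking with floating-point arithmetic. In: TACAS (2022)
16. Hartmanns, A., Kaminski, B.L.: Optimistic value iteration. In: CAV (2020). Cited from arXiv:1910.01100
17. Puterman, M.L.: Markov Decision Processes. Wiley (1994)
18. Quatmann, T., Katoen, J.-P.: Sound value iteration. In: CAV (2018). arXiv:1804.05001
19. Winkler, T., Katoen, J.-P.: Certificates for probabilistic pushdown automata via optimistic value iteration. In: TACAS (2023). Cited from arXiv:2301.08657
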